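# The Law of the Few for Agents Sensing a Gaussian Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "law of the few" says that when agents can either produce information or pay for links to others, a vanishing fraction of them produce. Alaa, Ahuja and van der Schaar showed that, with cheap links and relayed information, the law holds for fully redundant information and fails for independent information. They asked what happens in actual sensor deployments. We study agents who take noisy measurements of a stationary Gaussian field on $\mathbb R^d$, with a link cost below the expenditure of an isolated agent. For isotropic spectral densities $S$ satisfying a mild regularity condition, we prove that the law holds in all connected equilibria, for all public data and all diffuse deployments, if and only if $\int_1^\infty r^{-2}\log S(r)\,dr=-\infty$. When the integral converges, we construct public data and a deployment under which every agent produces. Matérn fields need no such construction, whatever their smoothness or dimension. With no public data, cost linear in precision, and agents on an arbitrarily fine grid in a cube of large side $L$, all but a fraction $O(1/L)$ of the agents produce in every equilibrium.

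**Index Terms.** Gaussian fields, information networks, law of the few, network formation, optimal design.

## I. Introduction

A sensor that needs information about its environment can take measurements or connect to sensors that do. In a large self-organized network, these choices may leave the sensing to a small group or spread it over the whole population. This paper identifies a property of the environment that separates the two outcomes.

### A. Motivation

Alaa, Ahuja and van der Schaar [1] study joint information production and link formation when information is relayed through the network. With cheap links, a single agent produces if the joint entropy is the maximum of the individual entropies. All agents may produce if it is their sum. Section V of [1] leaves open the behavior under aggregation functions derived from a physical setting, and names sensors over a correlated field as the example.

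The two extreme cases suggest that the amount of redundancy decides the outcome. Densely deployed sensors are highly redundant, so one would expect them to obey the law of the few. We show that the deciding property is instead the decay of the field's spectrum at high frequencies.

### B. Related Works

Galeotti and Goyal [2] introduced the law of the few in a model with additive information shared between direct neighbors. Heterogeneous agents are treated in [5], and a Dixit–Stiglitz preference for diverse sources in [4]. Following [1], we use the relayed two-way flow of Bala and Goyal [3]. These works postulate the aggregation function, whereas we derive it from the covariance of a field.

When cost is linear in precision, our equilibrium conditions are the Kiefer–Wolfowitz conditions [6] for a Bayesian D-optimal design. Sparse optimal designs exist when the unknown has finite dimension [7]. Clustering of sensors in infinite dimensions is studied in [8].

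The use of analyticity to force discrete support is familiar from Smith [9]. For the related problem of minimizing a quadratic energy on an interval, [10] exhibits both discrete and diffuse minimizers, and [11] proves finite support for a class of analytic kernels. Obstacle problems are used in [12] to show that minimizers for singular kernels have densities. Our kernels are bounded and may have any finite number of derivatives, and our objective is not quadratic.

We use Beurling's uniqueness theorem [13], Ingham's cutoff functions [14], a paraproduct splitting in the manner of Bony [15], and the De Giorgi-type energy method for dead cores [16].

### C. Summary of contributions

Throughout, the link cost is below the expenditure of an isolated agent.

Theorem 1 proves the law of the few for fields whose spectral tail has a divergent logarithmic integral. Theorem 2 is a converse, which uses suitably chosen public data and sites. Together they give an exact criterion for regular isotropic spectra (Theorem 3). The criterion is the same for all benefit functions and prices in our model, and for both production costs that we consider.

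Theorem 4 treats Matérn-type fields on large regular grids with no public data. When cost is linear in precision, almost every agent produces in every equilibrium. Under the cost used in [1], this holds in some equilibrium if each site has enough agents.

Section II presents the model, and Section III describes its equilibria. Section IV contains the main theorems. Sections V and VI give open questions and conclusions. The proofs are in the appendices.

## II. Basic Model

### A. Information model

The state of the world is a centered stationary Gaussian field $(Z_t)_{t\in\mathbb R^d}$ with covariance
$$K(t)=\int e^{i\omega\cdot t}S(\omega)\,d\omega,\qquad K(0)=1 .$$
Agent $i\in\{1,\dots,N\}$ sits at a site $t_i$ and chooses a precision $x_i\ge0$. It observes $\sqrt{x_i}\,Z_{t_i}$ plus independent standard Gaussian noise. Several agents may share a site.

A set $\mathcal C$ of agents is described by the measure $\mu_{\mathcal C}=\sum_{i\in\mathcal C}x_i\delta_{t_i}$. More generally, let $\mu$ be a compactly supported positive measure of finite mass $|\mu|$. On the Hilbert space spanned by the $Z_t$, put $T_\mu=\int Z_t\otimes Z_t\,\mu(dt)$, and define
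$$J(\mu)=\tfrac12\log\det(1+T_\mu),\quad K_\mu(t,y)=\langle Z_t,(1+T_\mu)^{-1}Z_y\rangle,\quad v_\mu(t)=K_\mu(t,t).$$
These are the mutual information between the field and the observations, the posterior covariance, and the posterior variance.

All agents may also have access to *public data*, such as an earlier survey, described by a measure $\mu_0$ of the same kind. The information added by $\mu$ is
$$F(\mu)=J(\mu_0+\mu)-J(\mu_0).$$

### B. Information production and link formation game

Each agent chooses its precision and a set of links, paying $c$ for each link. Information crosses links in both directions and is relayed. If agent $i$ buys $n_i$ links and lies in the component $\mathcal C$, its utility is
$$u_i=f\big(F(\mu_{\mathcal C})\big)-k\gamma(x_i)-cn_i .$$
Here $f\in C^2[0,\infty)$, $f(0)=0$, $f'>0$, $f''<0$, and $f'(\bar H)=k$ for some $\bar H>0$. We consider two production costs:

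- the *rate cost* $\gamma(x)=\frac12\log(1+x)$, which charges for the information in the agent's own observation;
- the *sampling cost* $\gamma(x)=x/2$, which charges for precision.

With the rate cost and $\mu_0=0$, this is the game of [1, Sec. V]. The aggregation function maps the individual amounts of information $H_i$ to
$$\tfrac12\log\det\big(\delta_{ij}+\sqrt{x_ix_j}\,K(t_i-t_j)\big),\qquad x_i=e^{2H_i}-1 .$$

An isolated agent with no public data has a unique optimal precision $\bar x>0$. It spends $\bar c=k\gamma(\bar x)$ and obtains a utility $A>0$. **We assume $0<c<\bar c$ throughout.** For the rate cost, this is the regime $c<k\bar H$ of [1].

### C. Stability concept and the law of the few

Equilibria are pure Nash equilibria. An equilibrium is *connected* if its network is connected. Agent $i$ is a *producer* if $x_i>0$.

Given a production profile, write $\mu=\sum_i x_i\delta_{t_i}$, $v=v_{\mu_0+\mu}$ and $\lambda=k/f'(F(\mu))$. The profile is *critical* if
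$$v(t_i)\le 2\lambda\gamma'(x_i)\quad\text{for all }i,\text{ with equality when }x_i>0. \tag{1}$$
These are the agents' first-order conditions when all information is shared.

**Definition 1.** A *diffuse deployment* is a sequence of site lists $(t_1,\dots,t_N)$ in a fixed bounded set, with $N\to\infty$, whose empirical distributions converge weakly to an absolutely continuous law.

**Definition 2.** The *law of the few* holds for given public data and a given deployment if the largest fraction of producers in a connected equilibrium tends to zero.

Refining grids in a cube are diffuse. So, almost surely, are independent samples from a density with bounded support.

## III. Nash Equilibrium Analysis

### A. Motivating example: does redundancy decide?

Take $d=1$, $K(t)=e^{-|t|}$, distinct sites, the sampling cost and $\mu_0=0$. In a connected equilibrium, (1) says that $w=1-v$ equals $1-\lambda$ at every producer and is at least $1-\lambda$ at every other agent. Some agent produces, because $f'(0)>k$.

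The function $w$ is a sum of squares $\sum_j\phi_j^2$, where each $\phi_j$ is a linear combination of the functions $e^{-|t-t_i|}$ over the producers. Away from producers $\phi_j''=\phi_j$, so $w''\ge2w>0$. Hence $w<1-\lambda$ between consecutive producers. The same holds beyond the outermost producers, where $w$ decays exponentially.

Therefore every agent produces. This remains true when the sites lie in so short an interval that all correlations exceed $0.99$.

### B. Characterization of the equilibria

**Lemma 1.** *The following hold for either cost.*

(i) *The profile of a connected equilibrium is critical. Every critical profile satisfies $\lambda\le1$, $F(\mu)\le\bar H$ and $|\mu|\le M$, where $M$ depends only on $f$, $k$ and $|\mu_0|$.*

(ii) *If $\mu_0=0$, every equilibrium network is a spanning tree.*

(iii) *There is $\epsilon_0=\epsilon_0(f,k,c)>0$ with the following property. A critical profile with $v(t_i)\ge1-\epsilon_0$ for all $i$ is an equilibrium when combined with a star whose links are bought by the leaves.*

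(iv) *If $\mu_0=0$ and $c\le kf^{-1}(A)/2$, an equilibrium exists for every field and every list of sites.*

*Proof.* See Appendix A. ∎

By (ii), connectedness is no restriction when there are no public data. The next lemma transfers equilibria from the sampling cost to the rate cost. It uses the strictly concave function
$$\Phi_0(\mu)=f(F(\mu))-k|\mu|/2 .$$

**Lemma 2.** *Let $\mu^*$ maximize $\Phi_0$ among measures on a finite set $\mathcal T$, and suppose $v_{\mu_0+\mu^*}>1-\epsilon_0$ on $\mathcal T$. Place all agents in $\mathcal T$, with at least $m$ at each site. For either cost and all large $m$, there is a connected equilibrium in which agents at the same site choose the same precision. Its measure tends to $\mu^*$ as $m\to\infty$.*

*Proof.* See Appendix B. ∎

## IV. Asymptotic Information Production Behavior

### A. A spectral criterion

Let $\tau(r)=\int_{|\omega|>r}S(\omega)\,d\omega$.

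**Theorem 1.** *Suppose that $\int_1^\infty r^{-2}\log\tau(r)\,dr=-\infty$.*

(i) *For either cost, the law of the few holds for all public data and all diffuse deployments.*

(ii) *Suppose further that $\tau$ decays exponentially and that the cost is the sampling cost. Fix the public data and a bounded set containing the sites. Then the number of producing sites on any straight line is bounded, uniformly over $N$, the sites and the connected equilibria.*

*Proof.* See Appendix C. ∎

For $K(t)=e^{-t^2}$ on an interval of any fixed length, part (ii) leaves a bounded number of producing sites. The example of Section III-A has $N$ of them.

**Theorem 2.** *Suppose that $S>0$ and*
$$|\log S(\omega)-\log S(\omega')|\le\Psi(|\omega-\omega'|),$$
*where $\Psi$ is nondecreasing, $\Psi(0+)=0$ and $\int_1^\infty r^{-2}\Psi(r)\,dr<\infty$. Then, for either cost, there are public data and a deployment converging to the uniform law on a cube such that every game in the sequence has a connected equilibrium in which all agents produce.*

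*Proof.* See Appendix D. ∎

The public data in Theorem 2 do not depend on $N$. The deployment places several agents at each site.

Call $S$ *regular* if $S(\omega)=e^{-\psi(|\omega|)}$, where $\psi$ is continuous and is convex or concave on some half-line, and $S(\omega)=O(|\omega|^{-d-\delta})$ for some $\delta>0$.

**Theorem 3 (Spectral criterion).** *Let $S$ be regular. For either cost, the law of the few holds for all public data and all diffuse deployments if and only if*
$$\int_1^\infty\frac{\psi(r)}{r^2}\,dr=\infty. \tag{2}$$

*Proof.* See Appendix E. ∎

For example, if $S\propto e^{-|\omega|^\alpha}$, then (2) holds exactly when $\alpha\ge1$. In dimension one, (2) is Krein's condition that the past of the process determines its future [17].

The criterion has a simple explanation. Total production is bounded, so if many agents produce, most of them produce very little. By (1), they then face almost the same posterior variance. In the limit, the posterior variance is constant on a set of positive measure. Condition (2) is what makes this impossible.

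### B. Fields of finite smoothness

Say that $S$ has *Matérn type* if it is smooth and, for some $s>d/2$ and all multi-indices $\alpha$,
$$S(\omega)\asymp(1+|\omega|)^{-2s},\qquad |\partial^\alpha S(\omega)|\le C_\alpha(1+|\omega|)^{-2s-|\alpha|}.$$
Every Matérn covariance has this property.

**Theorem 4.** *Let $S$ have Matérn type and let $\mu_0=0$. There is $C_0=C_0(S,f,k,c)$ such that the following hold for all $L\ge C_0$ and all $0<h\le1$, with sites $h\mathbb Z^d\cap[0,L]^d$.*

(i) *Under the sampling cost, with one agent per site, equilibria exist and all have the same production profile. The fraction of producers is at least $1-C_0/L$.*

(ii) *Under the rate cost, with $m$ agents per site and $m$ sufficiently large given $L$ and $h$, some equilibrium has a fraction of producers at least $1-C_0/L$.*

*Proof.* See Appendix F. ∎

The bound is uniform in $h$. Fixing a large region and refining the grid makes neighboring sensors arbitrarily redundant, yet almost all of them keep measuring.

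## V. Future Work and Extensions

**1) Removing the public data.** When $\mu_0=0$, our results do not cover infinitely smooth fields that violate (2), such as $S\propto e^{-|\omega|^\alpha}$ with $\alpha<1$. We do not claim that (2) is also the threshold for regular grids without public data.

**2) One agent per site.** Under the rate cost, our counterexamples to the law use co-located agents. It is open whether Theorem 4(ii) holds with $m=1$.

**3) Local sharing.** The same question can be asked when only direct neighbors share information, as in [2].

## VI. Conclusions

For agents sensing a Gaussian field with a regular spectrum, a logarithmic integral decides whether the law of the few holds for all public data and diffuse deployments. For Matérn-type fields, the law already fails on large grids with no public data. Strong correlation alone is therefore not enough to concentrate information production.

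## Appendix A: Proof of Lemma 1

Put $G=K^2$. We first record four facts used throughout.

**(F1)** The derivative of $J$ at $\mu$ in the direction $\nu$ is $\frac12\int v_\mu\,d\nu$, and $J$ is strictly concave. Indeed, the second derivative is $-\frac12\|(1+T_\mu)^{-1/2}T_\nu(1+T_\mu)^{-1/2}\|_{HS}^2$. Moreover $\|T_\nu\|_{HS}^2=\int|\hat\nu|^2(S*S)$ is positive for compactly supported $\nu\ne0$, since $\hat\nu$ is analytic.

**(F2)** The variance $v_\mu$ decreases with $\mu$, and the rank-one update formulas give
$$J(\mu+x\delta_t)-J(\mu)=\tfrac12\log(1+xv_\mu(t)),\qquad v_{\mu+x\delta_t}(t)=\frac{v_\mu(t)}{1+xv_\mu(t)}\le\frac1{1+x}.$$

**(F3)** If $\mu_n\to\mu$ weakly on a compact set, then $T_{\mu_n}\to T_\mu$ in trace norm, because $t\mapsto Z_t\otimes Z_t$ is continuous in that norm. Hence $J(\mu_n)\to J(\mu)$, and $v_{\mu_n}\to v_\mu$ uniformly.

**(F4)** We have $\|T_\mu\|\le|\mu|$ and $1-v_\mu(t)=\langle Z_t,T_\mu(1+T_\mu)^{-1}Z_t\rangle$. Thus
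$$v_\mu\ge\frac1{1+|\mu|},\qquad \frac{G*\mu}{1+\|T_\mu\|}\le1-v_\mu\le G*\mu .$$

*Part (i).* Condition (1) follows from (F1). The remaining claims are trivial if nobody produces. Otherwise a producer has $\lambda\le(1+x_i)v(t_i)\le1$, so $F(\mu)\le\bar H$. By (F2) and (F4), every $x_i$ is at most $X=(1+|\mu_0|)e^{2\bar H}$. Concavity, (1) and $\lambda\ge k/f'(0)$ now give
$$\bar H\ge F(\mu)\ge\tfrac12\sum_i x_iv(t_i)\ge\frac{k\,|\mu|}{2f'(0)(1+X)} .$$

*Part (ii).* Each component is a tree, since a redundant link would be dropped. Suppose there are at least two components. Let $\mathcal C$ have the most information, and let $\mathcal C'$ be another.

A member of $\mathcal C'$ could stop producing and buy only a link to $\mathcal C$, so it spends at most $c$. Hence the $|\mathcal C'|-1$ links of $\mathcal C'$ have distinct buyers, none of whom produces. The remaining member is the only possible producer in $\mathcal C'$. It therefore spends $\bar c>c$, a contradiction.

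*Part (iii).* We first check that $x_i$ is optimal when all information is shared. For the sampling cost, this follows from concavity.

For the rate cost, let $F_{-i}$ and $a$ be the information and the variance at $t_i$ without agent $i$. Then $1-\epsilon_0\le a\le1$. Put $y=\frac12\log(1+ax)$. The derivative of $u_i$ at precision $x$ has the sign of
$$f'(F_{-i}+y)\big(1-(1-a)e^{-2y}\big)-k .$$
This is negative when $F_{-i}+y>\bar H$. Elsewhere, the logarithmic derivative of the product with respect to $y$ is at most
$$\max_{[0,\bar H]}\frac{f''}{f'}+\frac{2\epsilon_0}{1-\epsilon_0},$$
which is negative for small $\epsilon_0$. The sign therefore changes at most once, from positive to negative, and (1) is sufficient.

Extra or redirected links bring no information. It remains to consider a leaf that isolates itself, and so obtains at most $A\le f(\bar H)-\bar c$. By (1), $1-\epsilon_0\le\lambda\le1$. By (F2), $x_i\le\epsilon_0/(1-\epsilon_0)$. Its utility in the star thus tends to $f(\bar H)-c>A$ as $\epsilon_0\to0$, uniformly in the profile.

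*Part (iv).* Let $e=k\sum_i\gamma(x_i)$ and $\Phi=f(F(\mu))-e$. By (F2), $kF(\mu)\le e$, so $\Phi\le f(e/k)-e$ and $\Phi$ attains its maximum. At a maximizer, each precision is optimal when all information is shared.

We have $\Phi\ge A$ there, and hence $e\ge kf^{-1}(A)\ge2c$. Let every other agent link to the largest spender. A leaf spends at most $e/2$ on production, so its utility is at least $\Phi+e/2-c\ge A$. No leaf gains by isolating itself. ∎

## Appendix B: Proof of Lemma 2

Maximize $\Phi=f(F(\mu))-k\sum_i\gamma(x_i)$ over profiles that are constant at each site. The derivative with respect to a site's common precision is a positive multiple of each resident's individual derivative. Hence a maximizer is critical and has mass at most $M$. The same bound holds for $\mu^*$.

On such profiles of mass at most $M$, we have
$$|\Phi-\Phi_0|\le\frac k4\sum_i x_i^2\le\frac{kM^2}{4m}.$$
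Since $\mu^*$ is the unique maximizer of $\Phi_0$, the maximizers of $\Phi$ converge to it. Now apply (F3) and Lemma 1(iii). ∎

## Appendix C: Proof of Theorem 1

We use the following theorem of Beurling [13, Ch. VII.B].

*Let $\nu$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty r^{-2}\log|\nu|([r,\infty))\,dr=-\infty$. If $\hat\nu$ vanishes on a set of positive Lebesgue measure, then $\nu=0$.*

**Level sets of the variance.** Let $\sigma$ be a finite positive measure with compact support. Diagonalizing $T_\sigma$ gives
$$1-v_\sigma(t)=\sum_ja_j\langle Z_t,e_j\rangle^2,$$
with orthonormal $e_j$, $a_j\ge0$ and $\sum a_j\le|\sigma|$. By the spectral representation, $\langle Z_t,e_j\rangle=\int e^{i\omega\cdot t}g_jS$ with $\int|g_j|^2S=1$. By Cauchy–Schwarz, $|g_j|S$ has total mass at most $1$, and mass at most $\sqrt{\tau(r)}$ outside the ball of radius $r$. Put $W=\sum_j a_j(g_jS)*(g_jS)$. Then
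$$1-v_\sigma(t)=\int e^{i\omega\cdot t}W(\omega)\,d\omega,\qquad \int_{|\omega|>2r}|W|\le2|\sigma|\sqrt{\tau(r)}. \tag{3}$$

For any constant $\lambda$, the restriction of $v_\sigma-\lambda$ to a line is therefore the Fourier transform of a measure satisfying Beurling's hypothesis. A line that meets $\{v_\sigma=\lambda\}$ in positive length lies entirely in that set.

Suppose the set has positive measure in $\mathbb R^d$. Applying Fubini's theorem to one coordinate at a time gives $v_\sigma\equiv\lambda$. Since $K$ vanishes at infinity, (F4) then gives $\lambda=1$ and $\sigma=0$.

**Part (i).** Suppose that along a subsequence some connected equilibrium has a fraction of producers at least $\delta>0$. By Lemma 1(i), we may assume that its measure and multiplier converge: $\mu_N\to\mu$ and $\lambda_N\to\lambda=k/f'(F(\mu))$. The variances $v_N$ converge uniformly to $v=v_{\mu_0+\mu}$.

Fix $\epsilon>0$. At most $M/\epsilon$ agents have $x_i>\epsilon$. By (1), every other producer satisfies $|v_N(t_i)-\lambda_N|\le\epsilon$. For large $N$, these producers lie in the closed set $\{|v-\lambda|\le2\epsilon\}$. The limiting law of the sites gives this set mass at least $\delta$.

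Letting $\epsilon\to0$ shows that $\{v=\lambda\}$ has positive Lebesgue measure. Hence $\lambda=1$ and $\mu=0$. But $\mu=0$ gives $\lambda=k/f'(0)<1$, a contradiction.

**Part (ii).** Suppose there are equilibria and lines $y_n+\mathbb Re_n$ carrying unboundedly many producing sites. We take $y_n$ bounded and $|e_n|=1$. Pass to a subsequence along which $y_n$, $e_n$, $\mu_n$ and $\lambda_n$ converge.

By (3), the functions $z\mapsto v_n(y_n+ze_n)-\lambda_n$ are holomorphic and uniformly bounded on a fixed strip around $\mathbb R$. They have unboundedly many zeros in a fixed interval, so their limit vanishes identically by Hurwitz's theorem. Letting $z\to\infty$ gives $\lambda=1$. Thus $F(\mu)=\bar H$, and $\mu\neq0$.

Passing to the limit in (1) gives $v=1$ on the support of $\mu$. This contradicts (F4), since $G*\mu>0$ there. ∎

## Appendix D: Proof of Theorem 2

Write $\hat g(\omega)=\int g(t)e^{-i\omega\cdot t}dt$. The density $S$ is integrable and $\log S$ is uniformly continuous, so $S$ is bounded. Hence $G\in L^1$ and $\beta=\|\hat K\|_\infty<\infty$. The function $\hat G=(2\pi)^dS*S$ is positive, and $\log\hat G$ also has modulus of continuity at most $\Psi$.

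Let $\mathcal B$ be the Banach algebra of real functions $p(t)=\int e^{i\eta\cdot t}m_p(d\eta)$, normed by the total variation of $m_p$. It contains the constants, and $\|p\|_\infty\le\|p\|$.

**Step 1: expanding the variance.** Let $p\in\mathcal B$ be nonnegative and compactly supported, and identify it with the measure $p\,dt$. By Plancherel's theorem,
$$\langle Z_t,T_p^nZ_t\rangle=\int e^{i(\eta_1+\dots+\eta_n)\cdot t}\,b_n(\eta)\prod_{j=1}^nm_p(d\eta_j),$$
where
$$b_n(\eta)=(2\pi)^{-d}\int\hat K(\xi)\hat K(\xi+\eta_1)\cdots\hat K(\xi+\eta_1+\dots+\eta_n)\,d\xi .$$
Bounding the middle factors by $\beta$ gives $0\le b_n\le\beta^{n-1}\hat G(\eta_1+\dots+\eta_n)$.

Thus $\langle Z_t,T_p^nZ_t\rangle=G*Q_n(p,\dots,p)(t)$, where $Q_n$ is an $n$-linear map on $\mathcal B$ of norm at most $\beta^{n-1}$, and $Q_1$ is the identity. Also $\|T_p\|\le\beta\|p\|$. For $\|p\|\le1/(2\beta)$, the Neumann series gives
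$$1-v_p=G*(p-Q(p)),\qquad Q(p)=\sum_{n\ge2}(-1)^nQ_n(p,\dots,p). \tag{4}$$
On a ball of small radius $r$ about $0$ in $\mathcal B$, the map $Q$ has size $O(r^2)$ and Lipschitz constant $O(r)$.

**Step 2: a cutoff.** For $j\ge0$, put
$$n_j=\lceil\Psi(2^{j+1})+(d+1)(j+1)\rceil,\qquad a_j=e\sqrt d\,2^{-j}.$$
Convolve, over all $j$, $n_j$ copies of the uniform law on $[-a_j,a_j]^d$. The result has compact support, because $\sum n_ja_j<\infty$. Its Fourier transform has modulus at most $e^{-n_j}$ when $|\eta|\ge2^j$.

Convolving with the indicator of a large cube gives a compactly supported function $\chi_0$ with
$$0\le\chi_0\le1,\qquad \chi_0=1\text{ on }[-1,1]^d,\qquad \int|\hat\chi_0(\eta)|e^{\Psi(|\eta|)}d\eta<\infty .$$

Let $\chi=\chi_0(\cdot/R)$. Its norm in $\mathcal B$ does not depend on $R$. Define
$$Pu(t)=\iint e^{i(\omega+\eta)\cdot t}\frac{\hat G(\omega)}{\hat G(\omega+\eta)}\,m_\chi(d\eta)\,m_u(d\omega),$$
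so that $G*Pu=\chi\cdot(G*u)$. The operator $Eu=Pu-\chi u$ has norm at most
$$\int\big(e^{\Psi(|\eta|/R)}-1\big)\,|m_{\chi_0}|(d\eta).$$
By dominated convergence, this is at most $1/6$ for all large $R$.

**Step 3: flattening the variance.** For all small $\rho>0$, independently of large $R$, the map
$$u\mapsto\rho+Eu+Q(\chi u)$$
is a contraction of the ball $\|u-\rho\|\le\rho/2$ into itself. Its fixed point satisfies $u\ge\rho/2$ everywhere.

Put $p=\chi u$, which is nonnegative and compactly supported. The fixed-point equation reads $p-Q(p)=\rho-u+Pu$. By (4),
$$1-v_p=\rho\hat G(0)-(1-\chi)(G*u).$$
On the cube $D=[-R,R]^d$, we therefore have $p\ge\rho/2$ and $v_p=\lambda:=1-\rho\hat G(0)$.

Choose $\rho$ so small that $\lambda>1-\epsilon_0$ and $\lambda f'(0)>k$. Then choose $R$ so large that $\lambda\rho|D|/4>\bar H$.

**Step 4: the equilibria.** For $0\le\theta\le\rho/2$, split $p$ into a private part $\mu=\theta1_D$ and public data $\mu_0=p-\mu\ge0$. The quantity $F(\mu)=J(p)-J(p-\mu)$ is continuous in $\theta$ and vanishes at $\theta=0$. By concavity, it is at least $\lambda\theta|D|/2$.

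Hence $\lambda f'(F(\mu))=k$ for some $\theta>0$. Fix this $\theta$. The derivative of $\Phi_0$ at $\mu$ vanishes in every direction supported on $D$. So $\mu$ is the unique maximizer of $\Phi_0$ among measures on $D$.

Let $\mu_n$ maximize $\Phi_0$ on finite grids that become dense in $D$. The masses are bounded by Lemma 1(i). By (F3), every weak limit maximizes $\Phi_0$ on $D$, so $\mu_n\to\mu$. In particular, $v_{\mu_0+\mu_n}>1-\epsilon_0$ on $D$ for large $n$.

For each such $n$, place $N_n$ agents on the atoms of $\mu_n$, in proportion to their masses up to rounding. Apply Lemma 2 with $\mathcal T=\operatorname{supp}\mu_n$. If $N_n$ is large enough, it gives a connected equilibrium in which every agent produces. If $N_n$ grows fast enough, the empirical distributions converge to $\mu/|\mu|$, the uniform law on $D$. ∎

## Appendix E: Proof of Theorem 3

Since $\psi\to\infty$ and $\psi$ is eventually convex or concave, it is eventually nondecreasing. For some $\theta>0$, the function $S^{1-\theta}$ is integrable. Thus $\tau(r)\le Ce^{-\theta\psi(r)}$ for large $r$, and (2) implies the hypothesis of Theorem 1.

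Suppose (2) fails. A convex function tending to infinity grows at least linearly, so $\psi$ must be concave and nondecreasing on some $[r_0,\infty)$. It is therefore uniformly continuous. Its modulus of continuity satisfies $\Psi(r)\le C+\psi(r_0+r)$, so Theorem 2 applies. ∎

## Appendix F: Proof of Theorem 4

Let $D=h\mathbb Z^d\cap[0,L]^d$, and let $\mu$ be the unique maximizer of $\Phi_0$ on $D$. It is the unique critical profile for the sampling cost with one agent per site.

We first show that $v$ is nearly constant on most of $D$. We then derive a linear inequality that holds at every non-producer, and show that it fails at most sites. Constants are independent of $h$ and $L$, and $L$ is large.

**Lattice conventions.** All functions of $t$ are restricted to $h\mathbb Z^d$, and $\int g$ means $h^d\sum_tg(t)$. Convolutions, inner products, Fourier transforms and the point masses $\delta_y$ use this measure. Write $\mu=p\,dt$ and $|D|=\int1_D\asymp L^d$.

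Frequencies lie in the torus $(\mathbb R/2\pi h^{-1}\mathbb Z)^d$, where $|\omega|$ denotes the distance to $0$. Put
$$\langle\omega\rangle=\Big(1+h^{-2}\sum_j|e^{ih\omega_j}-1|^2\Big)^{1/2},\qquad \|g\|_r^2=\int\langle\omega\rangle^{2r}|\hat g|^2\,d\omega .$$
The weight $\langle\omega\rangle$ is subadditive, 1-Lipschitz and comparable to $1+|\omega|$.

A *symbol of order $r$* is a function $a$ with $|\partial^\alpha a|\le C_\alpha\langle\omega\rangle^{r-|\alpha|}$. The weight itself has order $1$. If these bounds hold for $|\alpha|\le n$, then dyadic decomposition and $n$ integrations by parts bound the convolution kernel of $a$ by
$$C\sum_{1\le2^j\le1/h}2^{j(d+r)}(1+2^j|t|)^{-n}. \tag{5}$$

The transform $\hat K$ is the periodization of $(2\pi)^dS$. It is therefore a symbol of order $-2s$, comparable to $\langle\omega\rangle^{-2s}$. Also, $K$ decays faster than any power, because all derivatives of $S$ are integrable.

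Finally, multiplication by a smooth cutoff $\chi$ has norm at most $C\int|\hat\chi(\xi)|\langle\xi\rangle^{|r|}d\xi$ with respect to $\|\cdot\|_r$. This is bounded in terms of finitely many derivatives of $\chi$, uniformly in $h$.

**Step 1: the variance is nearly constant on average.** Put $w=1-v$ and $b=1-\lambda$. By (1), $w\ge b$ on $D$, with equality where $p>0$. The zero profile is not critical, so $b>0$. By (F4), $b|D|\le\int w\le CM$. Hence $b\le CL^{-d}$.

At a producer, (F4) gives $G*p\le(1+M)b$. Since $G\ge1/2$ near the origin, $p$ has mass at most $Cb$ in every unit ball. Consequently,
$$|K|*p\le Cb,\qquad\|T_\mu\|\le Cb,\qquad 0\le w\le Cb,\qquad\int|K_\mu(y,y')|\,p(y')\,dy'\le Cb . \tag{6}$$
The second bound is Schur's test, and the last follows from the Neumann series for $(1+T_\mu)^{-1}$.

Define $U=w/b-1$. This function is uniformly bounded, nonnegative on $D$, and zero at producers.

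Let $\bar p=p/b$, $\bar P=\int\bar p$ and $\rho=1/\int G\asymp1$. By (F4), (6) and the decay of $G$,
$$\int\bar p\,(G*\bar p)\le(1+Cb)\bar P\le\bar P+C,\qquad \rho\int_DG*\bar p\ge\bar P-CL^{d-1}.$$
The kernel $G$ is positive definite. Testing it on $\bar p-\rho1_D$ gives $0\le-\bar P+\rho|D|+CL^{d-1}$. Hence
$$\int_DU\le\bar P/\rho-|D|\le CL^{d-1}.$$

Put $\eta(z)=\int|U(t)|(1+|t-z|)^{-d-2s}dt$. Since $U$ is bounded and $2s>1$, the points outside $D$ contribute $O(L^{d-1})$ to $\int_D\eta$. Therefore
$$\int_D\eta\le CL^{d-1}. \tag{7}$$

**Step 2: inverting the leading term.** Fix $0<\kappa<\min(1,2s-d)$. Take a smooth $\zeta:(0,\infty)\to[0,1]$ with $\zeta(r)+\zeta(1/r)=1$ and $\zeta(r)=1$ for $r\le1/2$. For a lattice point $z$, define
$$a_z(\omega)=(2\pi)^{-d}\int\zeta\!\left(\frac{\langle\xi\rangle}{\langle\omega-\xi\rangle}\right)\hat K(\xi)\hat K(\omega-\xi)e^{i\xi\cdot z}\,d\xi .$$
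The Fourier transform of $K(\cdot-y)K(\cdot-y')$ is then
$$e^{-i\omega\cdot y}a_{y-y'}(\omega)+e^{-i\omega\cdot y'}a_{y'-y}(\omega). \tag{8}$$
In particular, $\hat G=2a_0$.

We claim that $a_z-K(z)\hat K$ has order $-2s-\kappa$, uniformly in $z$. It equals
$$(2\pi)^{-d}\int\hat K(\xi)e^{i\xi\cdot z}\big[\zeta\,\hat K(\omega-\xi)-\hat K(\omega)\big]\,d\xi .$$
Where $\zeta\ne0$, we have $\langle\omega-\xi\rangle\ge\langle\omega\rangle/3$. So the $\alpha$-th derivative of the bracket in $\omega$ is always $O(\langle\omega\rangle^{-2s-|\alpha|})$.

If $\langle\xi\rangle\le\langle\omega\rangle/8$, then $\zeta=1$ nearby, and the mean value theorem gains a factor $\langle\xi\rangle/\langle\omega\rangle$. In all cases the derivative is thus $O(\langle\xi\rangle^\kappa\langle\omega\rangle^{-2s-\kappa-|\alpha|})$. Since $\int\hat K(\xi)\langle\xi\rangle^\kappa d\xi\le C$, the claim follows.

It follows that $\hat G$ has order $-2s$. Restricting the convolution $\hat K*\hat K$ to $|\xi|\le1$ gives $\hat G\ge C^{-1}\langle\omega\rangle^{-2s}$. Hence the multiplier $\mathcal L$ with symbol $1/\hat G$ has order $2s$. Moreover,
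$$\frac{a_z}{\hat G}-\frac{K(z)}2=\frac{a_z-K(z)a_0}{\hat G}$$
has order $-\kappa$, uniformly in $z$.

Fix an integer $n_0>d+2s$ and define
$$\Gamma(t)=\sum_{1\le2^j\le1/h}2^{j(d-\kappa)}\big(1+|2^jt|^2\big)^{-(n_0+d+1)/2}.$$
By (5) and (8),
$$\mathcal L\big[K(\cdot-y)K(\cdot-y')\big]=\tfrac12K(y-y')(\delta_y+\delta_{y'})+O\big(\Gamma(\cdot-y)+\Gamma(\cdot-y')\big). \tag{9}$$

The identity $T(1+T)^{-1}=T-T(1+T)^{-1}T$ gives
$$w(t)=G*p(t)-\iint K(t-y)K(t-y')K_\mu(y,y')\,p(y)p(y')\,dy\,dy'.$$
We also have $w(t)=\int K_\mu(t,y)K(t-y)p(y)\,dy$. Applying $\mathcal L$ to the first formula, and using (6) and (9), yields
$$\mathcal Lw=(1-w)p-q,\qquad|q|\le Cb\,\Gamma*p. \tag{10}$$

**Step 3: an inequality at non-producers.** For $|\alpha|\le n_0$, Poisson summation gives
$$|\partial^\alpha\hat\Gamma(\omega)|\le C\sum_{j\ge0}2^{-j(\kappa+|\alpha|)}(1+2^{-j}|\omega|)^{-n_0-1}\le C\langle\omega\rangle^{-\kappa-|\alpha|}.$$
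In particular, $\int\Gamma\le C$. As a function on $\mathbb R^d$, $\Gamma$ is radially decreasing and satisfies $\Gamma(t/2)\le C\Gamma(t)$. Hence $\Gamma*\Gamma\le C\Gamma$.

For small $b$, (10) now gives $\Gamma*\mathcal Lw\ge\frac12\Gamma*p$. At a point where $p=0$, it follows that
$$\mathcal Lw\le\epsilon\,\Gamma*\mathcal Lw,\qquad \epsilon=O(b).$$

Let $\mathcal A$ be the multiplier with symbol $\ell=(1-\epsilon\hat\Gamma)/\hat G$. For large $L$, this symbol is real, even and comparable to $\langle\omega\rangle^{2s}$. It satisfies the bounds of order $2s$ for $|\alpha|\le n_0$. By (5), its kernel is at most $C|t|^{-d-2s}$ in modulus for $t\ne0$, so $\mathcal A$ acts on bounded functions. We have shown that
$$\mathcal AU\le-\ell(0)\quad\text{wherever }p=0,\qquad \ell(0)\asymp1. \tag{11}$$

We also need, for a fixed smooth cutoff $\chi$ and uniformly over its lattice translates,
$$\|\chi U\|_s\le C. \tag{12}$$
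By (10), $|\mathcal Lw|/b$ has bounded mass in unit balls. The symbol bounds for $\hat G$ and $2s>d$ give $\|(1+|t|^2)^nG\|_s\le C_n$ for every $n$. Therefore $\|\chi\,G(\cdot-y)\|_s\le C(1+|y|)^{-d-1}$. Now (12) follows from $w=G*\mathcal Lw$.

**Step 4: near-constancy forces production.** We claim that there is a constant $\eta_0>0$ with the following property. If $z\in D$ is at distance at least $2$ from the boundary of the cube and $\eta(z)\le\eta_0$, then $p(z)>0$.

Translate so that $z=0$. For $n\ge0$, take a smooth cutoff $0\le\chi_n\le1$ that is supported in $|t|\le1+2^{-n}$ and equals $1$ on $|t|\le1+\frac34 2^{-n}$, with $|\partial^\alpha\chi_n|\le C_\alpha2^{n|\alpha|}$. Put
$$V_n=\chi_n^2U\ge0,\qquad W_n=U-V_n,\qquad Y_n=\|\chi_nU\|_s^2+\int V_n .$$
Below, $B\ge2$ denotes a sufficiently large constant that does not depend on $\eta_0$.

Write $W_n=W_0+\sum_{j<n}(V_j-V_{j+1})$. The $j$-th summand lies between $0$ and $V_j$, and it vanishes within distance $2^{-j-3}$ of $\operatorname{supp}\chi_{n+1}$. The function $W_0$ vanishes within distance $1/4$ of that support, and $\int V_0\le C\eta_0$. The kernel bound for $\mathcal A$ therefore gives, on $\operatorname{supp}\chi_{n+1}$,
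$$|\mathcal AW_n|\le\Delta_n:=C\eta_0+\sum_{1\le j<n}B^jY_j. \tag{13}$$

Suppose that $\Delta_n\le\ell(0)/2$, and write $\chi=\chi_{n+1}$. The function $\chi^2U$ is nonnegative and vanishes at producers. Also $\chi U=\chi V_n$. Testing (11) against $\chi^2U$ and using (13) gives
$$\langle\mathcal A(\chi U),\chi U\rangle+\tfrac12\ell(0)\int\chi^2U\le\big|\langle[\chi,\mathcal A]V_n,\chi V_n\rangle\big| .$$

Up to a constant, the commutator has Fourier kernel $\hat\chi(\omega-\xi)(\ell(\xi)-\ell(\omega))$. The mean value theorem gives
$$|\ell(\xi)-\ell(\omega)|\le C\langle\omega-\xi\rangle^{2s}\langle\omega\rangle^{s-1/2}\langle\xi\rangle^{s-1/2}.$$
Young's inequality and the lower bound on $\ell$ now imply
$$Y_{n+1}\le B^{n+1}\|V_n\|_{s-1/2}^2 .$$

For $R\ge1$, splitting frequencies at $\langle\omega\rangle=R$ gives
$$\|V_n\|_{s-1/2}^2\le CR^{2s+d-1}\Big(\int V_n\Big)^2+R^{-1}\|V_n\|_s^2 .$$
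Let $\theta=1/(2s+d)<1/2$. For $n=0$, take $R=\eta_0^{-2\theta}$ and use (12). For $n\ge1$ and $0<Y_n\le1$, take $R=Y_n^{-\theta}$ and use $\|V_n\|_s^2\le B^nY_n$. The case $Y_n=0$ is trivial. After enlarging $B$, we obtain
$$Y_1\le y:=C\eta_0^{2\theta},\qquad Y_{n+1}\le B^nY_n^{1+\theta}\quad(n\ge1), \tag{14}$$
as long as $\Delta_n\le\ell(0)/2$ and $Y_n\le1$.

Choose $\eta_0$ so small that
$$y^\theta\le B^{-1-1/\theta},\qquad C\eta_0+y\sum_{j\ge1}B^{\,j-(j-1)/\theta}\le\ell(0)/2 .$$
The series converges because $1/\theta>2$. Induction using (13) and (14) gives, for all $n\ge1$,
$$Y_n\le yB^{-(n-1)/\theta},\qquad\Delta_n\le\ell(0)/2 .$$

In particular, $\int V_n\to0$. For fixed $h$ the kernel of $\mathcal A$ is bounded, so $\mathcal AV_n(0)\to0$. By (13), $\mathcal AU(0)\ge-\ell(0)/2$. Comparing with (11) shows that $p(0)>0$, which proves the claim.

**Step 5: conclusion.** By (7) and Markov's inequality, Step 4 applies to all but a fraction $C/L$ of the sites.

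By (6), $v>1-\epsilon_0$ for large $L$, so Lemma 1(iii) makes $\mu$ an equilibrium profile under the sampling cost. By Lemma 1(i) and (ii), every equilibrium has a critical profile, which must be $\mu$. This proves (i).

For (ii), Lemma 2 gives equilibria whose measures converge to $\mu$ as $m\to\infty$. For large $m$, every agent at an atom of $\mu$ therefore produces. ∎
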